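\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\eps}{\varepsilon}

\title{\bf A square root ceiling for the entropy method\\ in graph secret sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We prove that the Shannon inequalities cannot give a lower bound above
$2\lceil\sqrt n\,\rceil+1$ on the information ratio of any graph with $n$
vertices. More generally, they cannot exclude shares of relative size
$2r_v+1$ when the positive integers $r_v$ satisfy $r_ur_v\ge n$ on every edge.
In this condition $n$ cannot be replaced by $n^{1-\eps}$. Namely, for each
$\eps>0$ we find a $\delta>0$ and infinitely many bipartite graphs on which
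every perfect scheme with average ratio at most $n^\delta$ on one specified
class has average ratio at least $n^{1-\eps}$ on the other class.
\end{abstract}

\section{Introduction}

A perfect secret sharing scheme on a graph gives a share to each vertex. The
two ends of an edge can compute the secret from their shares, whereas an
independent set of vertices learns nothing about it. The {\em information
ratio} of the graph tells how much longer than the secret the longest share
has to be. For background on secret sharing see the survey \cite{survey}.

Lower bounds on this ratio that hold for all schemes are usually proved by the
{\em entropy method}, which combines the definition of a scheme with the
Shannon inequalities. On graphs the method has been very successful. It gives
the exact ratio of trees \cite{trees}, of cubes and lattices \cite{cube}, and
of several families of regular graphs \cite{blundo,girth,smallest}.

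The largest ratio of a graph on $n$ vertices is much less understood. Csirmaz
\cite{cube} showed that the $d$-dimensional cube has ratio $d/2$, which is
$0.5\cdot\log_2 n$, and we know of no published lower bound of larger order.
The theorem of Erd\H os and Pyber \cite{ep} gives the upper bound
$O(n/\log n)$. Narrowing this gap is posed as an open problem in \cite{cube}.
The most direct attack is to replace the cube by a denser graph and to keep
the method. In this paper we ask how far such an attack can go.

For general access structures the answer is known. The entropy method cannot
prove a bound above $n$ \cite{large}, and Williamson \cite{williamson} recently
reached this ceiling up to a constant factor. When the minimal qualified sets
have a fixed size $k\ge3$, the method gives $\Omega(n^{1-1/(k-1)})$, see Beimel
\cite{hyper}. For graphs the best bound it yields has been computed in special
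cases, such as the family in \cite{impossibility}. To our knowledge, however,
it was not ruled out that the method proves a bound of $n^{1-o(1)}$ for some
graphs. We show that it cannot even pass the square root.

\begin{theorem}\label{thm:main}
For no graph on $n$ vertices can the entropy method prove a lower bound larger
than $2\lceil\sqrt n\,\rceil+1$ on the worst case or the average information
ratio. This remains true if one may also use all information inequalities, in
any number of variables, for the shares conditioned on the secret.
\end{theorem}

Beimel, G\'al and Paterson \cite{bgp} found graphs which require shares of size
$\Omega(\sqrt n)$ in every {\em linear} scheme whose secret is one field
element. By Theorem~\ref{thm:main}, the entropy method can at best match the
order of their bound. So if the upper bound of \cite{ep} is anywhere near the
truth, its proof needs a different method. There is a similar limit in terms of
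the number of edges.

\begin{corollary}\label{cor:edges}
For no graph with $m$ edges can the entropy method prove a lower bound larger
than $3m^{1/3}+4$.
\end{corollary}

We obtain Theorem~\ref{thm:main} from a weighted statement,
Theorem~\ref{thm:weighted}. The method cannot exclude shares of relative size
$2r_v+1$ whenever the positive integers $r_v$ satisfy $r_ur_v\ge n$ on each
edge $uv$. On a bipartite graph this limits the {\em product} of the share
sizes of the two classes. Our second result is a lower bound for arbitrary
perfect schemes which nearly attains this limit when one class has short
shares.

\begin{theorem}\label{thm:lower}
For every integer $D\ge4$ and infinitely many $n$ there is a bipartite graph
with classes $A$ and $B$, of $n/2$ vertices each, with the following property.
Every perfect scheme whose average information ratio on $B$ is at most
$n^{1/(2D^2)}$ has average information ratio at least $n^{1-3/D}$ on $A$.
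\end{theorem}

Theorem~\ref{thm:lower} is itself proved by the entropy method, so the exponent
of $n$ in the condition $r_ur_v\ge n$ is the best possible. We do not show that
$\sqrt n$ can be reached when all shares have the same size, and neither
theorem changes the known bounds on the worst case ratio itself.

Several ingredients are borrowed. The ceiling in \cite{large} comes from a
concave quadratic function of the number of participants in a set. We apply
such a function to the dimension of a space spanned by generic vectors
supported on neighborhoods; these vectors are the standard representation of a
transversal matroid \cite{edmonds}. The graphs of Theorem~\ref{thm:lower} are
built from Behrend's spheres \cite{behrend} in the manner of Ruzsa and
Szemer\'edi \cite{rs}, and summing entropy differences along chains of sets
goes back to \cite{blundo,large}. A product trade-off of a similar shape is
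known for conditional disclosure of secrets with linear reconstruction
\cite{gkw}.

\medskip

Section~\ref{s:defs} describes the entropy method and puts it into a
convenient form. Theorem~\ref{thm:main} and its corollary are proved in
Section~\ref{s:general}, and Theorem~\ref{thm:lower} in
Section~\ref{s:bipartite}. Open problems are collected in
Section~\ref{s:conclusion}.

\section{Definitions}\label{s:defs}

Let $G=\langle V,E\rangle$ be a finite simple graph, and let $N(v)$ be the set
of neighbors of the vertex $v$. A set of vertices is {\em qualified} if it
contains an edge, and {\em independent} otherwise. Unions are written by
juxtaposition, so $Zuv$ stands for $Z\cup\{u,v\}$.

A {\em perfect scheme} on $G$ consists of jointly distributed random variables
with finite ranges: a non-constant secret $\xi$, and a share $\xi_v$ for each
$v\in V$. The shares of a qualified set must determine $\xi$, and those of an
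independent set must be statistically independent of $\xi$. With $\HH$
denoting entropy, put
\[
   f(X)=\frac{\HH(\xi_v : v\in X)}{\HH(\xi)}\qquad (X\subseteq V).
\]
The {\em information ratio} of the vertex $v$ is $f(v)$. The worst case and the
average ratio of the scheme are the maximum and the mean of these numbers, and
those of $G$ are the corresponding infima over all schemes.

The function $f$ has the following properties, see \cite{large,cube}:
\begin{itemize}
\item[(a)] $f(\emptyset)=0$;
\item[(b)] $f(X)\le f(Y)$ whenever $X\subseteq Y$;
\item[(c)] $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$;
\item[(d)] $f(X)+1\le f(Y)$ if $X\subseteq Y$, $X$ is independent and $Y$ is
qualified;
\item[(e)] $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)+1$ if $X$ and $Y$ are qualified
and $X\cap Y$ is independent.
\end{itemize}
A real function on the subsets of $V$ is a {\em polymatroid} if it satisfies
(a)--(c), and it is {\em admissible} for $G$ if it satisfies (a)--(e). A lower
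bound is {\em provable by the entropy method} if it holds for every admissible
function. Thus a single admissible function with small values on the vertices
limits all such proofs, whether or not it comes from a scheme.

Non-negative combinations of polymatroids are polymatroids. If $L_v$ $(v\in V)$
are subspaces of a finite vector space, then their {\em rank function}
$X\mapsto\dim\sum_{v\in X}L_v$ is a polymatroid. It is also proportional to an
entropy function: restrict a uniformly chosen linear functional to each $L_v$.

For a set function $g$ we write
\begin{align*}
  g(v\,|\,Z)&=g(Zv)-g(Z),\\
  I_g(u;v\,|\,Z)&=g(Zu)+g(Zv)-g(Z)-g(Zuv).
\end{align*}
If $g$ is a polymatroid, then both quantities are non-negative, and
$g(v\,|\,Z)$ can only decrease when $Z$ grows. Call $(u,v,Z)$ a {\em critical
triple} if $uv$ is an edge and both $Zu$ and $Zv$ are independent. In this case
$u,v\notin Z$. Finally, let $\gamma(X)$ be $1$ if $X$ is qualified, and $0$
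otherwise.

\begin{lemma}\label{lem:critical}
The function $f$ is admissible if and only if $g=f-\gamma$ is a polymatroid and
\begin{equation}\label{eq:critical}
   I_g(u;v\,|\,Z)\ge1\quad\text{for every critical triple }(u,v,Z).
\end{equation}
\end{lemma}

Observe that $f$ and $g$ agree on single vertices. When $f$ comes from a
scheme, $g(X)$ is the normalized entropy of the shares of $X$ conditioned on
the secret.

\begin{proof}
Properties (a), (b) and (d) together say that $g(\emptyset)=0$ and $g$ is
monotone. For a set function $h$ let
$\Delta_h(X,Y)=h(X)+h(Y)-h(X\cap Y)-h(X\cup Y)$. The value of
$\Delta_\gamma(X,Y)$ is $1$ in the situation of (e). It is $-1$ if $X$ and $Y$
are independent and $X\cup Y$ is qualified, and it is $0$ in all other cases.
Hence (c) and (e) together say that $\Delta_f\ge\max(0,\Delta_\gamma)$, that
is,
\begin{equation}\label{eq:delta}
   \Delta_g\ge\max(0,-\Delta_\gamma).
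\end{equation}
This implies that $g$ is submodular, and with $X=Zu$, $Y=Zv$ it gives
(\ref{eq:critical}).

Conversely, suppose $g$ is submodular and satisfies (\ref{eq:critical}). To get
(\ref{eq:delta}) we must show that $\Delta_g(X,Y)\ge1$ when $X$ and $Y$ are
independent and their union is qualified. Let
$X\setminus Y=\{x_1,\dots,x_p\}$ and $Y\setminus X=\{y_1,\dots,y_q\}$, and put
$Z_{i,j}=(X\cap Y)\,x_1\dots x_i\,y_1\dots y_j$. By telescoping,
\[
   \Delta_g(X,Y)=\sum_{i=1}^p\sum_{j=1}^q I_g(x_i;y_j\,|\,Z_{i-1,j-1}),
\]
and all terms are non-negative. Choose a qualified $Z_{i,j}$ with $i+j$
minimal. Then $i,j\ge1$, and both $Z_{i-1,j}$ and $Z_{i,j-1}$ are independent.
So $x_iy_j$ is an edge, the triple $(x_i,y_j,Z_{i-1,j-1})$ is critical, and its
term is at least $1$.
\end{proof}

\section{The case of arbitrary graphs}\label{s:general}

\begin{theorem}\label{thm:weighted}
Let $G$ be a graph on $n$ vertices, and let $r_v$ $(v\in V)$ be positive
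integers such that $r_ur_v\ge n$ for every edge $uv$. Then there is an
admissible function $f$ with
\[
    f(v)\le 2r_v+1\quad\text{for all }v\in V.
\]
Moreover, $2n(f-\gamma)$ is the rank function of a family of subspaces of a
finite vector space.
\end{theorem}

Two simple polymatroids satisfy (\ref{eq:critical}). One counts the vertices
which are in $X$ or adjacent to $X$. The other is the quadratic function
$n|X|-|X|^2/2$, essentially that of \cite{large}. On a dense graph both are of
order $n$ on single vertices. We compress the neighborhood of each vertex $v$
to $r_v$ dimensions. For a given critical triple, either the first polymatroid
still works after the compression, or both vertices increase the dimension by
the full amount. In the latter case a much flatter quadratic function is
enough.

Let $F$ be a finite field, and let $e_v$ $(v\in V)$ be the standard basis of
$F^V$. For $X\subseteq V$ let $F^X$ be the span of $\{e_v:v\in X\}$. Given
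subspaces $U_v$ of $F^V$, we write $U_X=\sum_{v\in X}U_v$.

\begin{lemma}\label{lem:generic}
If $|F|>2^n\sum_v r_v$, then there are subspaces $U_v\subseteq F^{N(v)}$ with
$\dim U_v\le r_v$ such that for all $Z\subseteq V$ and $v\notin Z$,
\[
   \dim U_{Zv}=\dim U_Z+r_v\qquad\text{or}\qquad F^{N(v)}\subseteq U_{Zv}.
\]
\end{lemma}

\begin{proof}
Let $U_v$ be the span of $r_v$ uniformly random vectors from $F^{N(v)}$, all
choices being independent. Fix $Z$ and $v\notin Z$, and add the vectors of $v$
to $U_Z$ one at a time. As long as the current span does not contain
$F^{N(v)}$, it meets $F^{N(v)}$ in a proper subspace, so the next vector
increases the dimension with probability at least $1-1/|F|$. Therefore both
alternatives fail with probability at most $r_v/|F|$. The sum of these
probabilities over all $Z$ and $v$ is less than $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
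Take the subspaces of Lemma~\ref{lem:generic}. Put $\rho(X)=\dim U_X$ and
$W_X=F^X+U_X$, and define
\[
    g_1(X)=\dim W_X,\qquad g_2(X)=\rho(X)-\frac{\rho(X)^2}{2n},\qquad
    g=g_1+g_2 .
\]
We claim that $f=g+\gamma$ has the required properties. Clearly
$g_1(v)\le r_v+1$ and $g_2(v)\le r_v$, so $f(v)\le2r_v+1$.

The function $g_1$ is the rank function of the subspaces $W_v$. To handle
$g_2$, consider the subspaces $T_v=U_v\otimes F^V+F^V\otimes U_v$ of
$F^V\otimes F^V$. Their sum over $v\in X$ is $U_X\otimes F^V+F^V\otimes U_X$,
and the quotient by this sum is $(F^V/U_X)\otimes(F^V/U_X)$. Hence
\[
    \dim\sum_{v\in X}T_v=n^2-(n-\rho(X))^2=2n\,g_2(X).
\]
Thus $g_1$ and $g_2$ are polymatroids. Taking for each $v$ the direct sum of
$T_v$ and $2n$ copies of $W_v$, we see that $2n\,g$ is a rank function.

By Lemma~\ref{lem:critical} it remains to verify (\ref{eq:critical}). Let
$(u,v,Z)$ be a critical triple, and put $t=\rho(Z)$. As $g_1$ and $g_2$ both
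contribute a non-negative amount, it suffices to show that one of them
contributes at least $1$. Since $W_{Zuv}=W_{Zu}+W_{Zv}$, we have
\[
    I_{g_1}(u;v\,|\,Z)=\dim(W_{Zu}\cap W_{Zv})-\dim W_Z .
\]
So $g_1$ contributes at least $1$ if some vector of $W_{Zu}\cap W_{Zv}$ lies
outside $W_Z$. We distinguish three cases.

\smallskip
{\em Case 1: $\rho(Zu)<t+r_u$ or $\rho(Zv)<t+r_v$.}
By symmetry assume the first. Lemma~\ref{lem:generic} gives
$F^{N(u)}\subseteq U_{Zu}$, and $v\in N(u)$, thus $e_v\in W_{Zu}$. Also
$e_v\in W_{Zv}$. On the other hand, $v$ is neither in $Z$ nor adjacent to $Z$,
so all vectors of $W_Z$ vanish at the coordinate $v$. Therefore
$e_v\notin W_Z$.

\smallskip
{\em Case 2: $\rho(Zu)=t+r_u$ and $\rho(Zv)=t+r_v$, but
$\rho(Zuv)<t+r_u+r_v$.}
Then $\dim(U_{Zu}\cap U_{Zv})>t$, so this intersection contains a vector
$w\notin U_Z$. Of course $w\in W_{Zu}\cap W_{Zv}$. Suppose that $w\in W_Z$, say
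$w=w_1+w_2$ with $w_1\in F^Z$ and $w_2\in U_Z$. Then $w_1=w-w_2\in U_{Zu}$.
As $Zu$ is independent, all vectors of $U_{Zu}$ vanish at the coordinates in
$Z$. Hence $w_1=0$ and $w\in U_Z$, a contradiction.

\smallskip
{\em Case 3: $\rho(Zu)=t+r_u$, $\rho(Zv)=t+r_v$ and $\rho(Zuv)=t+r_u+r_v$.}
Now the linear part of $g_2$ cancels, and
\[
  I_{g_2}(u;v\,|\,Z)
  =\frac{t^2+(t+r_u+r_v)^2-(t+r_u)^2-(t+r_v)^2}{2n}
  =\frac{r_ur_v}{n}\ge1 .
\]

\smallskip
These cases cover all possibilities because $\dim U_u\le r_u$ and
$\dim U_v\le r_v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:weighted} with $r_v=\lceil\sqrt n\,\rceil$ for all $v$.
The resulting admissible function is at most $2\lceil\sqrt n\,\rceil+1$ on
every vertex, which proves the first claim. An information inequality is a
homogeneous linear inequality valid for all entropy functions. When it is
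applied to collections of shares conditioned on the secret, it becomes a
constraint on $g=f-\gamma$. Our $g$ is a positive multiple of a rank function,
hence of an entropy function, so it meets all these constraints.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:edges}]
Let $P$ be the set of vertices of degree greater than $m^{1/3}$; then
$|P|\le2m^{2/3}$. By Theorem~\ref{thm:weighted} and Lemma~\ref{lem:critical},
there is a polymatroid $g_P$ which satisfies (\ref{eq:critical}) for the
subgraph spanned by $P$, and is at most $2\lceil\sqrt{|P|}\,\rceil+1$ on each
vertex. (If $P$ is empty, take $g_P=0$.) Let $C_v=\{v\}$ for $v\in P$, and
$C_v=\{v\}\cup N(v)$ for $v\notin P$. The function
\[
    g(X)=g_P(X\cap P)+\Big|\bigcup_{v\in X}C_v\Big|
\]
is a polymatroid on $V$, and $g(v)\le3m^{1/3}+4$ for every $v$.

Let $(u,v,Z)$ be a critical triple. If $u,v\in P$, then the first summand
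contributes at least $1$ to $I_g(u;v\,|\,Z)$. If, say, $u\notin P$, then $v$
belongs to $C_u\cap C_v$ but to no $C_z$ with $z\in Z$, so the second summand
contributes at least $1$. By Lemma~\ref{lem:critical}, $g+\gamma$ is
admissible.
\end{proof}

\section{The case of bipartite graphs}\label{s:bipartite}

Let $G$ be a bipartite graph on $n$ vertices with classes $A$ and $B$. By
Theorem~\ref{thm:weighted}, for each positive integer $r$ there is an
admissible function which is at most $2r+1$ on the vertices of $B$, and at most
$2\lceil n/r\rceil+1$ on those of $A$. In this section we construct graphs for
which this is nearly the best possible when $r$ is small.

Fix integers $K,C,D\ge2$. The squared Euclidean norm takes at most $DC^2$
values on $\{0,\dots,C-1\}^D$. So this grid contains a set $S$ of
\[
     k=|S|\ge C^{D-2}/D
\]
vectors of equal norm. We regard $S$ as a subset of the group
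$\Gamma=(\mathbb Z/KC\mathbb Z)^D$. The next observation is Behrend's
\cite{behrend}.

\begin{fact}\label{fact:sphere}
Let $1\le j\le K$ and $s,s_1,\dots,s_j\in S$. If $s_1+\dots+s_j=js$ in
$\Gamma$, then $s_1=\dots=s_j=s$.
\end{fact}

\begin{proof}
Computed over the integers, all coordinates of both sides lie between $0$ and
$KC-1$, so the equality holds in $\mathbb Z^D$. As the norms are equal,
$\sum_i\|s_i-s\|^2=2j\|s\|^2-2\,s\cdot\sum_is_i=0$.
\end{proof}

The graph $G(K,C,D)$ has the classes $A=\{1,\dots,K\}\times\Gamma$ and
$B=\Gamma$. The vertex $a=(j,x)\in A$ is joined to $x+js\in B$ for every
$s\in S$, and we refer to this edge as $(a,s)$. By Fact~\ref{fact:sphere} these
$k$ neighbors of $a$ are distinct.

\begin{theorem}\label{thm:tradeoff}
Let $f$ be admissible for $G(K,C,D)$, and let $\alpha$ and $\beta$ be the
averages of $f(v)$ over $A$ and over $B$, respectively. Then
\[
      \frac{\alpha}{k}+\frac{\beta}{K}\ge1 .
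\]
\end{theorem}

We shall attach a critical triple to each edge, and divide the unit given by
(\ref{eq:critical}) between the two ends of the edge. Fix a linear order on
$S$. For $a=(j,x)$ and $s\in S$ define the following subsets of $A$:
\begin{align*}
  R(a)&=\{(i,\,x+s_1+\dots+s_{j-i}) : 1\le i<j,\ s_1,\dots,s_{j-i}\in S\},\\
  L(a,s)&=\{(i,\,x+(j-i)s) : 1\le i<j\},\\
  Z(a,s)&=R(a)\setminus\bigcup_{s'\ge s}L(a,s'),\qquad
  Z^+(a,s)=R(a)\setminus\bigcup_{s'>s}L(a,s').
\end{align*}
Geometrically, the neighbors of $a$ lie on a sphere. The elements of $R(a)$
correspond to smaller spheres inside it, and those of $L(a,s)$ touch it at the
point $x+js$.

\begin{lemma}\label{lem:chains}
Let $a=(j,x)\in A$, $s\in S$ and $b=x+js$.
\begin{itemize}
\item[\rm(i)] The triple $(a,b,Z(a,s))$ is critical.
\item[\rm(ii)] $Z(a,s)\subseteq Z^+(a,s)$, and $Z^+(a,s)\subseteq Z(a,s')$
whenever $s<s'$.
\item[\rm(iii)] If $j<K$ and $a'=(j+1,x-s)$, then
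$Z^+(a,s)\cup\{a\}\subseteq Z^+(a',s)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The set $Z(a,s)\cup\{a\}$ lies in $A$, so it is independent. Suppose that
the element $(i,x+s_1+\dots+s_{j-i})$ of $R(a)$ is adjacent to $b$. Then
\[
     s_1+\dots+s_{j-i}+is'=js
\]
for some $s'\in S$. By Fact~\ref{fact:sphere} we have $s_1=\dots=s_{j-i}=s$, so
this element is in $L(a,s)$ and not in $Z(a,s)$. Thus $Z(a,s)\cup\{b\}$ is
independent as well.

(ii) This is immediate from the definitions.

(iii) Every element of $R(a)\cup\{a\}$ can be written as
\[
     \big(i,\,(x-s)+s+s_1+\dots+s_{j-i}\big)\quad\text{with }1\le i\le j,
\]
so it belongs to $R(a')$. If it lies in $L(a',s')$, then
$s+s_1+\dots+s_{j-i}=(j+1-i)s'$, and Fact~\ref{fact:sphere} gives $s'=s$.
Hence it belongs to $Z^+(a',s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Let $g=f-\gamma$. Take an edge $(a,s)$, let $b$ be its end in $B$, and
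abbreviate $Z=Z(a,s)$, $Z^+=Z^+(a,s)$. By Lemmas~\ref{lem:critical} and
\ref{lem:chains},
\begin{align}
  1\le I_g(a;b\,|\,Z)&=g(a\,|\,Z)-g(a\,|\,Zb)\nonumber\\
   &\le g(a\,|\,Z)-g(a\,|\,Z^+b)\nonumber\\
   &=\big[g(a\,|\,Z)-g(a\,|\,Z^+)\big]
     +\big[g(b\,|\,Z^+)-g(b\,|\,Z^+a)\big].\label{eq:split}
\end{align}
We add these inequalities over all $k|A|$ edges. In doing so we use that for
any vertex $v$ and any chain
$X_1\subseteq Y_1\subseteq X_2\subseteq Y_2\subseteq\cdots$ of sets,
\begin{equation}\label{eq:telescope}
   \sum_i\big[g(v\,|\,X_i)-g(v\,|\,Y_i)\big]\le g(v).
\end{equation}
Indeed, $g(v\,|\,\cdot\,)$ is non-increasing along the chain and stays between
$0$ and $g(v)$.

First fix $a$ and let $s$ run over $S$ in increasing order. By
Lemma~\ref{lem:chains}(ii) and (\ref{eq:telescope}), the first brackets in
(\ref{eq:split}) add up to at most $g(a)$.

Next fix $b$ and $s$, and consider the $K$ edges $(a_j,s)$ with
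$a_j=(j,b-js)$. All of them end at $b$. By Lemma~\ref{lem:chains}(iii) and
(\ref{eq:telescope}), their second brackets add up to at most $g(b)$. Every
edge occurs for exactly one pair $(b,s)$. Consequently
\[
     k|A|\le\sum_{a\in A}g(a)+k\sum_{b\in B}g(b)=\alpha|A|+k\beta|B| .
\]
Dividing by $k|A|=kK|B|$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K$ be large and $C=K^D$. To make the two classes equal in size, replace
$B$ in $G(K,C,D)$ by $K$ disjoint copies, each joined to $A$ in the same way as
$B$ was. The new graph has
\[
     n=2K(KC)^D=2K^{D^2+D+1}
\]
vertices. An admissible function remains admissible when restricted to $A$ and
one copy of $B$. Averaging Theorem~\ref{thm:tradeoff} over the copies, we get
$\alpha/k+\beta/K\ge1$ for the new graph too. In particular, $\beta\le K/2$
implies $\alpha\ge k/2$.

As $D^2+D+1<2D^2$, we have $n^{1/(2D^2)}\le K/2$ for large $K$. Also
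$(1-3/D)(D^2+D+1)<D^2-2D-2$, so for large $K$
\[
    n^{1-3/D}\le2K^{D^2-2D-2}\le\frac{K^{D^2-2D}}{2D}\le\frac k2 .
\]
Thus the statement holds for all admissible functions, and therefore for all
perfect schemes.
\end{proof}

\begin{corollary}
For every $0<\eps<1$, Theorem~\ref{thm:weighted} becomes false if the condition
$r_ur_v\ge n$ is replaced by $r_ur_v\ge n^{1-\eps}$.
\end{corollary}

\begin{proof}
Take the graphs above with $D>3/\eps$. Put $r_v=1$ on the second class and
$r_v=\lceil n^{1-\eps}\rceil$ on $A$. The modified theorem would give an
admissible function with $\beta\le3$ and $\alpha\le2n^{1-\eps}+3$. For large
$n$ this contradicts what we have just proved.
\end{proof}

\section{Conclusion}\label{s:conclusion}

The entropy method gives the exact ratio for many sparse graphs, but on $n$
vertices it never gives more than $2\lceil\sqrt n\,\rceil+1$. So at least one
of two things is true. Either all graphs have schemes which are polynomially
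better than the Erd\H os--Pyber bound, or for some graphs the information ratio
exceeds the best Shannon bound by a polynomial factor. Our construction does
not decide between these. It produces an admissible function, not a scheme,
although its conditional part $f-\gamma$ is a multiple of a rank function.

When one class of a bipartite graph has very short shares, the ceiling is
nearly attained. On $G(K,C,D)$ one may give each $b\in B$ an independent random
bit, and give each $a\in A$ the secret bit masked by the bit of each of its
neighbors. This scheme has $\beta=1$ and $\alpha=k$. By
Theorem~\ref{thm:tradeoff}, allowing $\beta$ to grow to $K/2$ saves at most a
factor of two in $\alpha$.

For shares of equal size the exact reach of the method remains open. Are there
graphs for which it proves a lower bound of $n^{1/2-o(1)}$? The graphs of
Section~\ref{s:bipartite} do not answer this, as their size contains the
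factor $K^D$.

Finally, Theorem~\ref{thm:main} covers non-Shannon inequalities only when they
are conditioned on the secret. For general access structures, limits on the
unrestricted use of inequalities in few variables were found in
\cite{orlov,mpy}. It would be interesting to know whether such inequalities can
pass $\sqrt n$ on graphs.

\end{document}
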